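# Coverage Guarantees at Every Round for Any Agent (and What They Cost)

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that collects its own data chooses each query distribution after seeing the observations that would be used to calibrate it. Conformal prediction remains valid here if its weights sum over all orderings of the data, but such weights are intractable, and validity alone does not make a prediction set informative. We determine how accurately an agent can be calibrated at a prescribed round from its data and logged policies. If the policy has moved by $\omega(s)$ over the last $s$ rounds, in a $\chi^2$-type distance capped at one, then the minimax squared error has exact order $\sum_{s\ge1}\omega(s)/s^2$, for every profile $\omega$. One near-linear-time procedure attains this rate up to a logarithm without knowing $\omega$ in advance. Its finite-sample guarantee is conditional on the past and holds at all rounds simultaneously. It applies to any agent, including one that sees all data and reacts to its prediction sets, with no holdout, overlap or stability assumption. For power-law profiles, full knowledge of the agent and unlimited computation improve the rate by at most a logarithm.

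## 1. Introduction

In active learning and black-box optimization, a model decides which data to observe next. Its predictions thus need to be reliable under a distribution that depends on its own calibration data. Prinster et al. (2024) showed that weighted conformal prediction (CP) extends to this setting, and indeed to any joint distribution. Their exact weights take factorial time in general, and their tractable approximation has no coverage theorem. They close by describing a *control-consistency dilemma*: an agent has to change its distribution in order to act, while inference needs some of that distribution to persist.

Both issues remain central. Prinster et al. (2026) control the risk of a policy chosen from the calibration data, but their guarantee needs the exact weights and a stability condition. Guo et al. (2026) give a tractable method with a high-probability guarantee, but only asymptotically and for agents that stabilize. We ask what can be guaranteed in finite samples, at every round, for an arbitrary agent, and at what price. Our contributions are as follows.

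- **A tractable guarantee for any agent.** We estimate the current miscoverage, or any bounded risk, with a computable error bar that is valid at all rounds simultaneously (Theorem 4.1). Up to a logarithm, its width is at most
$$\varepsilon_t=\Big(\sum_{s\ge1}\frac{\omega_t(s)}{s^2}\Big)^{1/2},$$
where $\omega_t(s)$ is the observed movement of the policy over the last $s$ rounds. An agent whose log-density moves by $O(1/t)$ per round is calibrated at the IID rate $t^{-1/2}$, up to that logarithm, on data it has already used.

- **A sharp form of the control-consistency dilemma.** For every movement profile, this expression is the minimax error up to universal constants (Theorem 5.1). For power-law profiles it remains optimal, up to a logarithm, among procedures that know the agent's whole mechanism, including factorial-time CP (Theorem 5.2). In particular, there are known agents with bounded likelihood ratios for which no method approaches the oracle set, however large the sample.

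We also give exactly valid closed-form weights for the split setting, in which the agent never sees the calibration points (Proposition 4.5).

## 2. Background

### 2.1 Standard and Weighted Conformal Prediction

Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, and let $\mathcal S(x,y)$ be a nonconformity score. CP compares $\mathcal S(X_t,y)$ with a quantile of earlier scores, so that
$$\mathbb P\{Y_t\in\widehat{\mathcal C}_t(X_t)\}\ge1-\alpha. \tag{1}$$
Under exchangeability the quantile is unweighted (Vovk et al., 2005). Under covariate shift it is weighted by likelihood ratios (Tibshirani et al., 2019). In general, the weight of a point is the probability, given the unordered data, that it was observed last (Prinster et al., 2024).

### 2.2 Multistep Feedback Covariate Shift

Let $\mathcal F_{t-1}$ contain everything available before $X_t$ is drawn. At round $t$ the agent chooses an $\mathcal F_{t-1}$-measurable *policy* $\pi_t$, which is a density with respect to a $\sigma$-finite measure $\mu$. Multistep feedback covariate shift (MFCS) means that
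$$Z_t\mid\mathcal F_{t-1}\ \sim\ \pi_t\times P_{Y|X}, \tag{2}$$
with $P_{Y|X}$ fixed and unknown. The functions $\pi_1,\dots,\pi_t$ are logged. The rule that produced them is arbitrary and need not be known.

The agent also chooses $\mathcal F_{t-1}$-measurable losses $\ell_{t,1},\dots,\ell_{t,G}:\mathcal X\times\mathcal Y\to[0,1]$. The main example is $\ell_{t,k}=\mathbf 1\{\mathcal S(x,y)>q_k\}$ for a grid of thresholds $q_k$. Write
$$I(d)=\iint d(x,y)\,P_{Y|X}(dy|x)\,\mu(dx),\qquad \phi_{t,k}=\pi_t\,\ell_{t,k},\qquad R_{t,k}=I(\phi_{t,k}).$$
Thus $R_{t,k}$ is the risk at round $t$ conditional on the past. We take all suprema below to be measurable.

## 3. Related Work

**Conformal Prediction Under Distribution Shift.** Fannjiang et al. (2022) treat one step of feedback. Nair and Janson (2023) and Prinster et al. (2024) treat many steps. Sampling permutations can preserve validity at lower cost (Nair and Janson, 2023; Barber and Tibshirani, 2025), but it requires rerunning the agent and does not by itself control set size. Barber et al. (2023) bound the coverage loss of fixed weights by total variation distances. Adaptive CP (Gibbs and Candès, 2021) controls time-averaged coverage. Liang et al. (2026) obtain optimal cumulative training-conditional error for independent data with unknown drift. Our data are dependent, our shift is logged, and our guarantee concerns each round.

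**Risk Control and Policy Evaluation.** Choosing a threshold through an upper confidence bound follows Bates et al. (2021). Martingale confidence bounds for adaptively collected data are known for fixed target policies and for running averages (Waudby-Smith et al., 2024). The work closest to our estimator is the *cram* method of Jia, Imai and Li (2024), discussed in Section 4.2. Our dyadic blocks resemble multilevel Monte Carlo (Giles, 2008), and our clipping argument follows Catoni (2012) and Wang and Ramdas (2023).

**Impossibility Results.** One of our lower bounds has the agent mask the observed points, a device familiar from adaptive data analysis (Hardt and Ullman, 2014). Another adapts the linear functions over finite fields with which Gastpar et al. (2024) showed that a learner's test error may not be estimable.

## 4. Theory and Method Contributions

### 4.1 The Role of Timing in Calibration Under Feedback

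**Informal Statement of the Key Insight.** An observation may be useless for checking a change that the agent made after seeing it. It is always fresh for changes made earlier. We therefore check each change only on the data that followed it. A change of squared size $\omega$ made $s$ rounds ago costs variance $\omega/s$, and costs from different time scales add. Our lower bound shows that this accounting cannot be improved.

**Formal Sketch of the Key Insight.** For a family $d=(d_1,\dots,d_G)$ of functions, define
$$\|d\|_c^2=\int\frac{\max_k\sup_y d_k(x,y)^2}{\pi_c(x)}\,\mu(dx),$$
with $0/0=0$ and $u/0=\infty$ for $u>0$. The *movement profile* at round $t$ is
$$\omega_t(s)=\min\Big\{1,\ \max_{t-s\le a\le b\le c\le t}\|\phi_a-\phi_b\|_c^2\Big\}\quad(1\le s<t), \tag{3}$$
with $\omega_t(s)=1$ for $s\ge t$. Put $\varepsilon_t^2=\sum_{s\ge1}\omega_t(s)/s^2$, which is at least $1/t$. If the losses do not change with time, then
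$$\|\phi_a-\phi_b\|_c^2\le\|\pi_a-\pi_b\|_c^2=\int(\pi_a-\pi_b)^2/\pi_c\,d\mu .$$
The profile involves only the path that the agent actually took.

Fix a depth $J\ge1$ with $2^J\le t$, and let $a_j=t-2^j+1$. For $1\le j\le J$, the block $B_j=\{a_j,\dots,a_{j-1}-1\}$ has $2^{j-1}$ rounds. Set
$$d_j=\phi_{a_j}-\phi_{a_{j+1}}\quad(j<J),\qquad d_J=\phi_{a_J}.$$
Then $\sum_jd_j=\phi_{t-1}$, and $d_j$ is known before any point of $B_j$ is drawn. Define
$$U_{i,k}=\frac{d_{j,k}(Z_i)}{2^{j-1}\pi_i(X_i)}\quad(i\in B_j),\qquad v_J=\sum_{j=1}^J\sum_{i\in B_j}\frac{\|d_j\|_i^2}{4^{j-1}}. \tag{4}$$
When these norms are finite, $\sum_iU_{i,k}-R_{t-1,k}$ is a sum of martingale differences whose conditional variances total at most $v_J$.

### 4.2 A General Guarantee for Any Agent

**Main Formal Result.** Fix $\beta\in(0,1)$ and let $\Lambda_t=\log(4Gt^4/\beta)$. For each depth $J$ and each clipping level $\tau=2^{-l}/\sqrt{\Lambda_t}$, with $l\in\{0,\dots,\lfloor\log_2t\rfloor\}$, compute
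$$\widehat R_{t,k}=\sum_i\max\{-\tau,\min\{\tau,U_{i,k}\}\},\qquad \Delta_t=\|\phi_t-\phi_{t-1}\|_t+\frac{v_J}{\tau}+\Lambda_t\tau. \tag{5}$$
Use the pair $(J,\tau)$ with the smallest $\Delta_t$. If that value exceeds one, or if $t=1$, set $\widehat R_{t,k}=0$ and $\Delta_t=1$.

**Theorem 4.1.** *For any agent and any $P_{Y|X}$ as in (2), with probability at least $1-\beta$,*
$$|\widehat R_{t,k}-R_{t,k}|\le\Delta_t\qquad\text{for all }t\ge1\text{ and }k\le G.$$
*The probability of failure at round $t$ is at most $\beta/(2t^2)$. Moreover, on every sample path,*
$$\Delta_t\le11\,\varepsilon_t\sqrt{\Lambda_t}.$$

**Proof Sketch.** The full proof is in Appendix A and has two steps.

1. *Validity.* Clipping gives an exponential supermartingale from second moments alone. A union bound then permits a data-dependent choice of $(J,\tau)$.
2. *Width.* Stop at the last dyadic scale where the profile is below one. At that depth, $v_J\le16\varepsilon_t^2$.

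Now let $\mathcal C_{t,1}(x)\subseteq\dots\subseteq\mathcal C_{t,G}(x)=\mathcal Y$ be nested sets, with $\ell_{t,k}=\mathbf 1\{y\notin\mathcal C_{t,k}(x)\}$. An oracle that knows $P_{Y|X}$ and targets miscoverage $u$ would use $k_t^*(u)=\min\{k:R_{t,k}\le u\}$. We set $k_t^*(u)=G$ for $u<0$.

Say that $k$ *passes* if $k=G$ or $\widehat R_{t,k}+\Delta_t\le\alpha$. Bisection finds a passing index $\hat k_t$ such that $\hat k_t=1$ or $\hat k_t-1$ does not pass.

**Corollary 4.2.** *Let $\widehat{\mathcal C}_t=\mathcal C_{t,\hat k_t}$. With probability at least $1-\beta$, for all $t$,*
$$\mathbb P\{Y_t\in\widehat{\mathcal C}_t(X_t)\mid\mathcal F_{t-1}\}\ge1-\alpha\qquad\text{and}\qquad k_t^*(\alpha)\le\hat k_t\le k_t^*(\alpha-2\Delta_t).$$
*If $\beta\le\alpha$, running round $t$ at level $\alpha-\beta/(2t^2)$ gives (1) at every round.*

**Remark 4.3** (Closed loop). The agent may choose $\pi_t$ after inspecting (5) for as many candidates as it likes, since that is one more $\mathcal F_{t-1}$-measurable rule. Suppose it deploys either a policy with $\widehat R_{t,k}+\Delta_t\le\alpha$ or a fallback known to be safe. Then, with probability at least $1-\beta$, its risk is at most $\alpha$ at every round. This is a finite-sample guarantee of the kind sought by Guo et al. (2026), and it needs no monotonicity of the loss.

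**Remark 4.4** (Retrained scores). Theorem 4.1 allows any retraining, but a moving indicator has a large supremum in (3). One remedy is to jitter each threshold by an independent $\mathrm{Unif}[0,h]$ variable and average the loss over the jitter. The loss becomes $1/h$-Lipschitz in the score, so
$$\|\phi_a-\phi_b\|_c\le\|\pi_a-\pi_b\|_c+h^{-1}\|\pi_b\|_c\sup|\mathcal S_a-\mathcal S_b|.$$
Another is to freeze a copy of the score and calibrate it on the subsequent rounds, while the agent keeps retraining its own copy.

**Limitations and Benefits.** Round $t$ takes $O(t\log t)$ operations per loss examined, together with $O(t)$ integrals of known functions over $\mathcal X$. Upper bounds on these integrals suffice for validity. The agent is never rerun, and no permutation is evaluated. On the other hand, the policies must be available as densities, and the constants are conservative in small samples. The rate is also optimal over agents with a given profile, rather than for each individual agent. For example, an agent that alternates between two fixed policies has a large profile but is easy to calibrate.

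**Further Discussion of Jia et al. (2024).** The idea of evaluating a final policy by telescoping its increments, and testing each on later data, is theirs. They prove consistency and asymptotic normality under a stability condition on the learner. We add a finite-sample error bar that needs no such condition, identify $\varepsilon_t$ as the quantity that governs the problem, and prove matching lower bounds.

### 4.3 How to Find the Price for a Given Agent

Obtaining a rate takes three steps: bound the movement over $s$ rounds, sum the series, and apply Corollary 4.2. In the examples below the score is fixed, and each condition is needed only on rounds $t/2,\dots,t$. Validity does not depend on these conditions.

**Softmax Agents.** Suppose $|\log(\pi_{i+1}/\pi_i)|\le\gamma$. Then $\omega_t(s)\le\min\{1,4\sinh^2(\gamma s)\}$ for $s\le t/2$, so
$$\varepsilon_t^2=O(\gamma+1/t).$$
For the policies $\pi_i\propto\exp(\lambda u_i)$ of Prinster et al. (2024), one can take $\gamma=2\lambda\max_i\sup|u_{i+1}-u_i|$. This is $O(1/t)$ for ridge regression with bounded data and a penalty proportional to the sample size (Bousquet and Elisseeff, 2002), giving $\varepsilon_t=O(t^{-1/2})$. Treating the same movement as unknown drift gives only $\min_s(\gamma s+s^{-1/2})\asymp t^{-1/3}$.

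**Agents with Local Updates.** Suppose each update has total variation at most $\gamma$, and $\pi_a\le B\pi_c$ for $a\le c$. The policy may change sharply near each new observation. Then $\omega_t(s)\le2B\gamma s$, so
$$\varepsilon_t^2=O\big(B\gamma\log(2+1/(B\gamma))+1/t\big).$$

**Arbitrary Proposals.** Let any algorithm propose policies $\rho_i$, possibly with disjoint supports, and deploy $\pi_{i+1}=(1-\gamma)\pi_i+\gamma\rho_i$. For $\gamma s\le1/2$, the previous calculation applies with $B=2$. Hence $\omega_t(s)\le4\gamma s$ and $\varepsilon_t^2=O(\gamma\log(2+1/\gamma)+1/t)$, with no overlap among the proposals.

**Full versus Split Calibration.** Movement is costly because the agent has seen the data. If it has not, closed-form weights are exact. Suppose that, given the training trajectory, the score is fixed and the calibration points $Z_1,\dots,Z_n$ and test point $(X,Y)$ are independent, with policies $\pi_1,\dots,\pi_n$ and $\pi$. This holds in the split protocol of Prinster et al. (2024).

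**Proposition 4.5.** *Let $w=\pi/\sum_{i\le n}\pi_i$, with $w=\infty$ where the denominator vanishes. The set*
$$\widehat{\mathcal C}(x)=\Big\{y:\ w(x)+\sum_{i=1}^nw(X_i)\mathbf 1\{\mathcal S(Z_i)\ge\mathcal S(x,y)\}>\alpha\Big\}$$
*satisfies $\mathbb P\{Y\in\widehat{\mathcal C}(X)\}\ge1-\alpha$.*

These are the multiple importance sampling weights of Veach and Guibas (1995). Prinster et al. (2026) use a normalized version as an approximation, and Bhattacharyya and Barber (2024) analyze the case of disjoint groups. The proof is in Appendix C.

## 5. Lower Bounds

Fix $t\ge2$. A *profile* is a nondecreasing function $\omega:\{1,2,\dots\}\to[0,1]$ with $\omega(s)=1$ for $s\ge t$. Let $\varepsilon(\omega)^2=\sum_s\omega(s)/s^2$. Let $\mathcal A(\omega)$ contain all MFCS instances with fixed losses and $\omega_t\le\omega$ almost surely.

For an arbitrary prediction set, we measure error by
$$\mathrm{err}_t=\mathbb P\{Y_t\in\widehat{\mathcal C}_t(X_t)\,\triangle\,\mathcal C_t^*(X_t)\mid\mathcal F_{t-1}\},$$
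where $\mathcal C_t^*$ thresholds the score at its true $1-\alpha$ quantile under $\pi_t\times P_{Y|X}$. Below, $c>0$ is a universal constant and $\alpha\le1/4$.

**Theorem 5.1.** *Consider procedures that see the past data and the logged policies. For every profile $\omega$ and a single loss,*
$$c\,\varepsilon(\omega)\ \le\ \inf_{\widehat R}\ \sup_{\mathcal A(\omega)}\ \big(\mathbb E(\widehat R-R_t)^2\big)^{1/2}\ \le\ 5\,\varepsilon(\omega).$$
*Every such procedure for prediction sets has $\mathbb E\,\mathrm{err}_t\ge c\alpha\,\varepsilon(\omega)$ on some instance in $\mathcal A(\omega)$.*

Exact CP uses more information, since it evaluates the agent on histories that never occurred. The next result permits this, and any other use of the agent's mechanism.

**Theorem 5.2.** *Let $s_*=\min\{s:\omega(s)=1\}$. There is an agent with $\omega_t\le\omega$ under every $P_{Y|X}$ for which the following holds. Every procedure, even one designed for that agent, has*
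$$\sup_{P_{Y|X}}\mathbb E|\widehat R-R_t|\ge c\sqrt{\omega(1)+1/s_*},\qquad\sup_{P_{Y|X}}\mathbb E\,\mathrm{err}_t\ge c\alpha\sqrt{\omega(1)+1/s_*}.$$

Both proofs are in Appendix B. For $\omega(s)=\min\{1,\delta s^p\}$ on $s<t$, with $0<\delta\le1$, the orders compare as follows. The constants depend on $p$.

| Profile | $\varepsilon(\omega)^2$ | $\omega(1)+1/s_*$ |
|---|---|---|
| $0\le p<1$ | $\delta+1/t$ | $\delta+1/t$ |
| $p=1$ | at most $\delta\log(e/\delta)+1/t$ | $\delta+1/t$ |
| $p>1$ | $\delta^{1/p}+1/t$ | $\delta^{1/p}+1/t$ |

On these classes, factorial computation can therefore improve on (5) by logarithmic factors at most. When $\omega(1)$ is a positive constant, the error does not vanish as $t$ grows, although the agent in the proof keeps its density between $1/4$ and $2$.

## 6. Discussion

Calibration at every round is tractable for any agent with logged policies. Its worst-case price is determined by how far and how recently the agent has moved: movement over the last $s$ rounds is charged at rate $1/s^2$. Because the profile is observable, an agent can budget its movement against the accuracy it needs.

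Two questions remain. We do not know whether the lower bound for a fully known agent extends from power laws to every profile. We have also not evaluated (5) empirically, and sharper constants would matter at the sample sizes of current design experiments.

## References

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. Conformal prediction beyond exchangeability. *Annals of Statistics*, 2023.

Barber, R. F. and Tibshirani, R. J. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. I. Distribution-free, risk-controlling prediction sets. *Journal of the ACM*, 2021.

Bhattacharyya, A. and Barber, R. F. Group-weighted conformal prediction. arXiv:2401.17452, 2024.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.

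Fannjiang, C., Bates, S., Angelopoulos, A. N., Listgarten, J., and Jordan, M. I. Conformal prediction under feedback covariate shift for biomolecular design. *PNAS*, 2022.

Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024.

Gibbs, I. and Candès, E. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Guo, Y., Prinster, D., Saria, S., and Liu, A. High probability risk control for online policy learning. arXiv:2611.13163, 2026.

Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

Harrison, M. T. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 2012.

Jia, Z., Imai, K., and Li, M. L. Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031, 2024.

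Liang, J., Ren, Z., and Chen, Y. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

Nair, Y. and Janson, L. Randomization tests for adaptively collected data. arXiv:2301.05365, 2023.

Prinster, D., Stanton, S., Liu, A., and Saria, S. Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*, 2024.

Prinster, D., Fannjiang, C., Park, J. W., Cho, K., Liu, A., Saria, S., and Stanton, S. Conformal policy control. *ICML*, 2026.

Tibshirani, R. J., Barber, R. F., Candès, E., and Ramdas, A. Conformal prediction under covariate shift. *NeurIPS*, 2019.

Veach, E. and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Wang, H. and Ramdas, A. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*, 2023.

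Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N., and Mineiro, P. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS Journal of Data Science*, 2024.

## A. Main Result Proof and Details

### A.1 Proof of Theorem 4.1

We use the triangle inequality for $\|\cdot\|_c$, the bound $\|\phi_c\|_c\le1$, and the Cauchy–Schwarz bound $|I(d_k)|\le\|d\|_c$.

*Step 1: Validity.* Let $\psi(u)=\max\{-1,\min\{1,u\}\}$. Then $e^{\psi(u)}\le1+u+u^2$ for every real $u$. This is standard for $|u|\le1$. For $u>1$ the right side exceeds $3$, and for $u<-1$ it exceeds $1$.

Fix $t,J,\tau,k$. For $i\in B_j$, put
$$m_i=I(d_{j,k})/2^{j-1},\qquad \nu_i=\|d_j\|_i^2/4^{j-1}.$$
Both are $\mathcal F_{i-1}$-measurable because $a_j\le i$. If $\nu_i=\infty$, replace $U_{i,k}$, $m_i$ and $\nu_i$ by zero. This replacement is predictable, and it affects only paths on which depth $J$ is not used.

If $\nu_i<\infty$, then $d_j$ vanishes $\mu$-almost everywhere on $\{\pi_i=0\}$. Hence $\mathbb E[U_{i,k}\mid\mathcal F_{i-1}]=m_i$ and $\mathbb E[U_{i,k}^2\mid\mathcal F_{i-1}]\le\nu_i$. For either sign,
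$$\mathbb E\big[e^{\pm\psi(U_{i,k}/\tau)}\mid\mathcal F_{i-1}\big]\le1\pm\frac{m_i}\tau+\frac{\nu_i}{\tau^2}\le\exp\Big(\pm\frac{m_i}\tau+\frac{\nu_i}{\tau^2}\Big).$$
It follows that
$$\mathbb E\exp\Big(\pm\sum_i\big(\psi(U_{i,k}/\tau)-m_i/\tau\big)-\sum_i\nu_i/\tau^2\Big)\le1.$$
When $v_J<\infty$, we have $\sum_im_i=R_{t-1,k}$ and $\sum_i\nu_i=v_J$. By Markov's inequality, with probability at least $1-2e^{-\Lambda_t}$,
$$|\widehat R_{t,k}-R_{t-1,k}|\le v_J/\tau+\Lambda_t\tau .$$
Also $|R_{t,k}-R_{t-1,k}|\le\|\phi_t-\phi_{t-1}\|_t$.

There are at most $t^2$ pairs $(J,\tau)$. The failure probability at round $t$ is therefore at most $2Gt^2e^{-\Lambda_t}=\beta/(2t^2)$, and these probabilities sum to less than $\beta$. The default $\widehat R_{t,k}=0$, $\Delta_t=1$ is always valid.

*Step 2: The variance bound.* Suppose $\omega_t(1)<1$, and let $J$ be the largest integer with $\omega_t(2^J-1)<1$. Then $J\ge1$ and $2^J\le t$. The cap in (3) is inactive up to lag $2^J-1$.

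Write $s_j=2^{j+1}-1$. For $j<J$ and $i\in B_j$, we have $\|d_j\|_i^2\le\omega_t(s_j)$. For $i\in B_J$,
$$\|d_J\|_i\le\|\phi_{a_J}-\phi_i\|_i+\|\phi_i\|_i\le2.$$
Therefore
$$v_J\le\sum_{j=1}^{J-1}2^{1-j}\omega_t(s_j)+2^{3-J}.$$
On the other hand,
$$\sum_{s_j\le s<s_{j+1}}s^{-2}\ge\frac1{s_j}-\frac1{s_{j+1}}\ge2^{-j-2},\qquad\sum_{s\ge s_J}s^{-2}\ge2^{-J-1}.$$
The profile is nondecreasing and equals one for $s\ge s_J$. Comparing terms gives
$$v_J\le16\,\varepsilon_t^2. \tag{6}$$

*Step 3: The width.* Note that $\Lambda_t>1$. If $\varepsilon_t>1/4$, the claim follows from $\Delta_t\le1$. Otherwise $\omega_t(1)\le\varepsilon_t^2<1$, so (6) applies and $\|\phi_t-\phi_{t-1}\|_t\le\varepsilon_t$.

Choose $l$ with $4\varepsilon_t\le2^{-l}<8\varepsilon_t$. This is admissible because $t^{-1/2}\le\varepsilon_t\le1/4$. Then
$$\Delta_t\le\varepsilon_t+\sqrt{\Lambda_t}\,\big(16\varepsilon_t^22^l+2^{-l}\big)\le\varepsilon_t+10\varepsilon_t\sqrt{\Lambda_t}\le11\varepsilon_t\sqrt{\Lambda_t}.\qquad\blacksquare$$

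### A.2 Proof of Corollary 4.2

On the event of Theorem 4.1, a passing index has $R_{t,k}\le\alpha$, and any other index has $R_{t,k}>\alpha-2\Delta_t$. Since $R_{t,k}$ is nonincreasing in $k$, both bounds on $\hat k_t$ follow. Since $\hat k_t$ is $\mathcal F_{t-1}$-measurable, $R_{t,\hat k_t}$ is the conditional miscoverage. Taking expectations adds at most the round-$t$ failure probability $\beta/(2t^2)$. $\blacksquare$

## B. Lower Bound Proofs

### B.1 A Two-Point Lemma

Throughout this appendix, $\mathcal Y=[0,1]$. Given $x$, the label has density $1+f(x)$ on $(1/2,1]$ and $1-f(x)$ on $[0,1/2]$, where $|f|\le1$. The loss is $\mathbf 1\{y>1/2\}$ and the score is $y$.

Put $\bar f=\int\pi_tf\,d\mu$. Then $R_t=(1+\bar f)/2$. If $\bar f\ge-1/2$, the oracle set is $[0,\,1-\alpha/(1+\bar f)]$.

Let $O$ be the procedure's information before $X_t$ is drawn, including $\pi_t$ and any internal randomness. The *overlap* of two measures is the total mass of their minimum.

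**Lemma B.1.** *Consider two priors on instances and an event $E$ determined by $O$. Suppose the two laws of $O$, restricted to $E$, have overlap at least $1/4$. Suppose also that, on $E$:*

1. *$\bar f\ge m_1$ under the first prior and $-1/2\le\bar f\le m_0$ under the second, where $m_0<m_1$.*
2. *There is a set $A\subseteq\mathcal X$, determined by $O$ and of $\pi_t$-probability at least $1/2$, on which $f\ge-1/2$ under both priors.*

*Then every estimator has $\mathbb E|\widehat R-R_t|\ge(m_1-m_0)/16$ on some instance, and every prediction set has $\mathbb E\,\mathrm{err}_t\ge\alpha(m_1-m_0)/128$ on some instance.*

*Proof.* On $E$, the errors under the two priors are at least $((1+m_1)/2-\widehat R)_+$ and $(\widehat R-(1+m_0)/2)_+$. These are functions of $O$ whose sum is at least $(m_1-m_0)/2$. Integrate against the minimum of the two restricted laws, and take the larger of the two terms.

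For sets, consider the interval
$$H=\Big(1-\frac\alpha{1+m_0},\ 1-\frac\alpha{1+m_1}\Big]\subseteq(1/2,1].$$
Its length is at least $\alpha(m_1-m_0)/4$. It lies inside the oracle set under the first prior and outside it under the second. The two errors are thus at least
$$\tfrac12\int_A\pi_t\,\big|H\setminus\widehat{\mathcal C}_t(x)\big|\,d\mu\qquad\text{and}\qquad\tfrac12\int_A\pi_t\,\big|H\cap\widehat{\mathcal C}_t(x)\big|\,d\mu .$$
Their sum is at least $|H|/4$. Integrate as before. $\blacksquare$

We will also use the following fact. For $|f|\le1/2$, the Kullback–Leibler divergence between the label laws with parameters $f$ and $-f$ is
$$f\log\frac{1+f}{1-f}\le3f^2. \tag{7}$$

### B.2 Proof of Theorem 5.1

*Upper bound.* If $\omega(1)=1$, the estimate $0$ suffices. Otherwise choose $J$ as in Step 2 of Appendix A.1, with $\omega$ in place of $\omega_t$. This depth is deterministic, and $v_J\le16\varepsilon(\omega)^2$ almost surely. The unclipped sum $\sum_iU_i$ differs from $R_{t-1}$ by a martingale with second moment at most $16\varepsilon(\omega)^2$. Finally, $|R_t-R_{t-1}|\le\varepsilon(\omega)$.

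*Step 1: The scales.* Let $K=\lceil\log_2t\rceil$. For $0\le j\le K$, with the convention $\omega(1/2)=0$, define $\delta_j\ge0$ and $r_j$ by
$$\delta_j^2=\frac{\omega(2^j)-\omega(2^{j-1})}8,\qquad r_j=\max\{1,\,t-2^j+1\}.$$
Put $V=\sum_j2^{-j}\delta_j^2$ and $u_j=2^{-j}\delta_j/(8\sqrt V)$. Then
$$\sum_j\delta_j^2=\frac18,\qquad\sum_j2^ju_j^2=\frac1{64},\qquad\sum_ju_j\delta_j=\frac{\sqrt V}8,\qquad\sum_ju_j\le\frac{\sqrt2}8,$$
where the last bound is Cauchy–Schwarz. Summation by parts and the inequality $\sum_{2^{j-1}<s\le2^j}s^{-2}\le2^{-j}$ give
$$V=\frac1{16}\sum_{j\ge0}2^{-j}\omega(2^j)\ge\frac{\varepsilon(\omega)^2}{16}. \tag{8}$$

*Step 2: The instances.* Let $M=4t^2$. A covariate is a pair $x=(n,\xi)$, with a *cell* $n\in\{1,\dots,M\}$ and signs $\xi\in\{\pm1\}^{K+1}$. Let $\mu$ be the uniform probability measure. Draw two independent tables $\sigma_{n,j}$ and $\sigma'_{n,j}$ of independent uniform signs. The two priors correspond to $\zeta=\pm1$ in
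$$f(n,\xi)=\zeta\sum_ju_j\sigma_{n,j}\xi_j .$$
Note that $|f|\le1/2$.

At round $r_j$, the agent fixes column $j$ of a table $\tilde\sigma$. It sets $\tilde\sigma_{n,j}=\sigma_{n,j}$ if cell $n$ has not yet been visited, and $\tilde\sigma_{n,j}=\sigma'_{n,j}$ otherwise. Its policy is
$$\pi_i(n,\xi)=\prod_{j:\,r_j\le i}(1+\delta_j\tilde\sigma_{n,j}\xi_j).$$
Each new tilt is thus correlated with the labels everywhere except on the cells already observed.

*Step 3: The profile.* Let $s<t$ and $t-s\le a\le c\le t$. If $a<r_j\le c$, then $2^j\le s$. The corresponding values $\delta_j^2$ therefore sum to at most $\omega(s)/8$. By the product form,
$$\|\pi_a-\pi_c\|_c^2=\prod_{j:\,a<r_j\le c}\frac1{1-\delta_j^2}-1\le\frac{\omega(s)}4.$$
The triangle inequality gives $\omega_t(s)\le\omega(s)$.

*Step 4: Separation.* Each policy gives each cell probability $1/M$. Under $\pi_t$, the mean of $\zeta f$ on an unvisited cell is $\sqrt V/8$. On a visited cell it is at least $-\sqrt V/8$. Fewer than $M/4$ cells have been visited, so (8) gives
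$$\zeta\bar f\ge\sqrt V/16\ge\varepsilon(\omega)/64.$$

*Step 5: Overlap.* Give the procedure the whole table $\tilde\sigma$, which determines the logged policies. The visited cells $n_1,\dots,n_{t-1}$ are IID uniform and independent of $(\sigma,\sigma')$. Let $E$ be the event that they are distinct, so $\mathbb P(E)\ge7/8$. Condition on any distinct sequence of cells.

The entries of $\tilde\sigma$ are then independent uniform signs, and the law of $(\tilde\sigma,X_1,\dots,X_{t-1})$ does not depend on $\zeta$. For $r_j\le i$, we have $\sigma_{n_i,j}=\tilde\sigma_{n_i,j}$. For $r_j>i$, the sign $\sigma_{n_i,j}$ is independent of $\tilde\sigma$ and of the covariates. It enters only the density of $Y_i$, and it does so linearly.

Averaging over these unobserved signs, the labels are conditionally independent with parameters $\zeta f_i(X_i)$, where
$$f_i(n,\xi)=\sum_{j:\,r_j\le i}u_j\tilde\sigma_{n,j}\xi_j .$$
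Within a cell, under $\pi_i$, the signs $\tilde\sigma_{n,j}\xi_j$ in this sum are independent with means $\delta_j$. By Cauchy–Schwarz,
$$\mathbb E f_i(X_i)^2\le\sum_{j:\,r_j\le i}u_j^2+\Big(\sum_{j:\,r_j\le i}u_j\delta_j\Big)^2\le\frac98\sum_{j:\,r_j\le i}u_j^2 .$$
Column $j$ appears in fewer than $2^j$ of the observed rounds. By (7), the divergence between the two conditional laws is at most $3\cdot\frac98\cdot\frac1{64}<\frac1{16}$. By Pinsker's inequality, their overlap exceeds $3/4$.

Lemma B.1 now applies with $A=\mathcal X$ and $m_1=-m_0=\varepsilon(\omega)/64$. $\blacksquare$

### B.3 Proof of Theorem 5.2

We give one agent for each of the two terms. The agent for the larger term proves the theorem.

*The term $\omega(1)$.* Let $\delta=\sqrt{\omega(1)/2}$. Take covariates $x=(\xi,e)\in\mathbb F_2^{t-1}\times\mathbb F_2$, with $\mu$ uniform. The agent plays $\pi_i=1$ for $i<t$.

Let $E$ be the event that $\xi_1,\dots,\xi_{t-1}$ are linearly independent. Its probability is at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Off $E$, the agent plays $\pi_t=1$. On $E$, it solves
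$$\langle\hat\theta,\xi_i\rangle+e_i=\mathbf 1\{Y_i>1/2\}\qquad(i<t)$$
over $\mathbb F_2$. It then plays density $1+\delta$ on $A=\{\langle\hat\theta,\xi\rangle+e=1\}$ and $1-\delta$ elsewhere. Since $\|\pi_t-1\|_t^2\le\delta^2/(1-\delta^2)\le\omega(1)$, its profile is at most $\omega$.

Under the first prior, draw $\theta$ uniformly. Let $f=1$ where $\langle\theta,\xi\rangle+e=1$, and $f=-1$ elsewhere. Under the second prior, let $f=0$.

On $E$, the bits $\langle\theta,\xi_i\rangle$ are independent and uniform given the covariates. The data therefore have the same law on $E$ under both priors. Under the first prior, $\hat\theta=\theta$, so $\bar f=\delta$ and $f=1$ on $A$. Under the second, $\bar f=0$. Lemma B.1 applies with $m_1=\delta$ and $m_0=0$.

*The term $1/s_*$.* Let $\mathcal X=\{0,1\}$. The agent queries $0$ through round $t-s_*$ and queries $1$ afterwards. Then $\omega_t(s)=0$ for $s<s_*$, so $\omega_t\le\omega$.

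Take $f(0)=0$ and $f(1)=\pm1/(8\sqrt{s_*})$. By (7), the divergence between the two laws of the data is at most $3/64$. Pinsker's inequality and Lemma B.1 finish the proof. $\blacksquare$

## C. Proof of Proposition 4.5

We use the following inequality of Harrison (2012). For nonnegative $W_i$ and real $V_i$,
$$\sum_iW_i\,\mathbf 1\Big\{\sum_jW_j\mathbf 1\{V_j\ge V_i\}\le\alpha\Big\}\le\alpha. \tag{9}$$
To see it, take the counted index with the smallest $V_i$. Its inner sum includes every counted weight.

Condition on the training trajectory. Miscoverage is impossible where $w=\infty$, and elsewhere $\pi=\sum_iw\pi_i$. Let $Z_i'$ be an independent copy of $Z_i$. Then
$$\mathbb P\{Y\notin\widehat{\mathcal C}(X)\}=\sum_{i=1}^n\mathbb E\Big[w(X_i')\,\mathbf 1\Big\{w(X_i')+\sum_{j=1}^nw(X_j)\mathbf 1\{\mathcal S(Z_j)\ge\mathcal S(Z_i')\}\le\alpha\Big\}\Big].$$
Dropping the term $j=i$ can only increase the $i$-th summand. That summand then no longer involves $Z_i$, so by independence we may replace $Z_i'$ with $Z_i$. The total becomes the expectation of the left side of (9), with $W_i=w(X_i)$ and $V_i=\mathcal S(Z_i)$. It is therefore at most $\alpha$. $\blacksquare$
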